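# GREEDY MMD WITHOUT REPLACEMENT CAN FAIL: DEPLETION CASCADES AND DIMENSION IN MIXTURE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether greedy energy-distance selection without replacement always separates a sample from $\theta P+(1-\theta)Q$, given a reference sample from $P$ and the right stopping size. It does not. In every dimension $d\ge4$ there are fixed, compactly supported $P$ and $Q$ for which the method is inconsistent under every stopping rule, even when $\theta$ is known. Under a first-moment bound, inconsistency can occur however slowly the pool outgrows the reference sample, and no distribution-free guarantee holds when the two have equal size. The cause is a depletion cascade, which amplifies one reference observation into an error of constant size. In dimensions one and two no such failure is possible, and the method is consistent uniformly over all components with bounded first moments. Dimension three remains open.

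## 1 INTRODUCTION

Many learning problems supply a small sample from a distribution $P$ and a large unlabelled pool from a mixture $\mathsf M:=\theta P+(1-\theta)Q$. Mixture proportion estimation recovers $\theta$ from such data (Scott, 2015; Ramaswamy et al., 2016). Mixture separation asks for a partition of the pool into two groups that approximate $P$ and $Q$.

Anonymous (2027) propose to build this partition greedily. Each step removes the candidate that brings the selected group closest to the reference sample in maximum mean discrepancy (MMD), using the energy kernel. They bound the error by a *removal loss*, which measures how far earlier selections have moved the convex hull of the remaining candidates from the target. They control this loss under an orthogonality condition or a finite-support pairing condition, and list the absence of a distribution-free guarantee as a limitation.

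There are good reasons to expect such a guarantee. The kernel is characteristic, and the pool contains a sample from $P$ of the right size. Moreover, if the first $t<\theta$ of the pool to be selected were distributed exactly as $P$, the remainder would still contain $(\theta-t)P$. However, MMD controls the selection only in a weak norm, whereas candidates run out one location at a time. We show that this gap can be exploited repeatedly, at successive scales, until separation fails.

Our contributions are summarized as follows:

- **Inconsistency in dimension four and above.** We construct fixed $P$ and $Q$ for which, with probability bounded away from zero, no prefix of the greedy order separates the mixture (Theorem 1). The proportion $\theta$ is identifiable and an accurate partition exists, so the failure is due to the ordering itself.
- **A mechanism for the failure.** A small error makes the rule exhaust a set of $P$-candidates early and select an equal mass of $Q$-candidates. The two mistakes cancel at first, and later produce a much larger error. We chain this effect through arbitrarily many scales and control the exact discrete algorithm throughout.
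- **A complementary guarantee in low dimension.** For $d\le2$, the same algorithm is uniformly consistent under a first-moment bound alone (Theorem 2).

## 2 PROBLEM SETUP

### 2.1 Mixture Model and Energy Distance

Fix $\theta\in(0,1)$. Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ with $\mathbb E|X|\le1$. We observe $N_1$ independent points from $P$ and, independently, a pool of $N_2$ independent points from $\mathsf M$. Their empirical measures are $\widehat P$ and $\widehat{\mathsf M}$.

Let $K(x,y):=|x|+|y|-|x-y|$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. This is twice the kernel of Anonymous (2027), which does not affect the ordering. For signed measures with finite first moments, write

$$f_\alpha:=\int\Phi\,d\alpha,\qquad \langle\alpha,\beta\rangle:=\int f_\alpha\,d\beta,\qquad \|\alpha\|:=\|f_\alpha\|_{\mathcal H}.$$

Then $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=2|x-y|$. The quantity $\|P-Q\|^2$ is the energy distance, and

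$$\|\alpha\|^2=c_d\int|\widehat\alpha(\xi)-\widehat\alpha(0)|^2\,|\xi|^{-d-1}\,d\xi, \tag{1}$$

where $\widehat\alpha$ is the Fourier transform (Székely & Rizzo, 2013; Sejdinovic et al., 2013).

### 2.2 Greedy Selection and Separation Error

Start from $S_0=\varnothing$. Form $S_{k+1}$ by adding an unselected pool index that minimizes $\|\widehat P_{S_{k+1}}-\widehat P\|$, where $\widehat P_S$ is the empirical measure of the points indexed by $S$. Ties may be broken arbitrarily. A location is *available* while the pool holds an unselected copy of it, and *exhausted* otherwise.

Let $R_k$ be the complement of $S_k$. For $1\le k<N_2$, define

$$\mathrm{Err}_k:=\|\widehat P_{S_k}-P\|+\|\widehat P_{R_k}-Q\|.$$

We call $t:=k/N_2$ the *time*. The partition identity of Anonymous (2027) reads

$$(\theta-t)(P-Q)=(\mathsf M-\widehat{\mathsf M})+t(\widehat P_{S_k}-P)+(1-t)(\widehat P_{R_k}-Q). \tag{2}$$

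## 3 FAILURE AND CONSISTENCY OF GREEDY SEPARATION

### 3.1 Dimension Four and Above

**Theorem 1.** *Let $d\ge4$ and $\theta\in(0,1)$. There are $c=c(\theta)>0$ and an absolute constant $C$ such that the following hold.*

*(a) For every function $\psi$ with $\psi(N)\to\infty$, there are fixed $P,Q\in\mathcal P_d$ and infinitely many $N_1$ such that, for all $N_2\ge\psi(N_1)N_1$,*

$$\Pr\Big\{\min_{1\le k<N_2}\mathrm{Err}_k\ge c\Big\}\ge\frac16. \tag{3}$$

*(b) There are fixed $P,Q$ supported in the unit ball and infinitely many $N_1$ such that (3) holds for all $N_2\ge N_1^C$.*

*(c) For infinitely many $N$, there are $P,Q\in\mathcal P_d$, depending on $N$, such that $\Pr\{\min_k\mathrm{Err}_k\ge c\}\ge c$ when $N_1=N_2=N$.*

*In each case, $\theta$ is the largest number satisfying $\mathsf M\ge\theta P$.*

The minimum over $k$ covers every stopping rule, including one that knows $P$ and $Q$. By comparison, the partition given by the latent labels has error $O_{\mathbb P}(N_2^{-1/2})$.

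Part (b) satisfies the compactness assumption of Anonymous (2027). Hence the geometric conditions in their Theorem 4 cannot simply be dropped, even at the price of a slower rate. By their Corollary 3, the averaged removal loss at $k=\lfloor\theta N_2\rfloor$ does not tend to zero in this example.

### 3.2 Dimensions One and Two

**Theorem 2.** *Let $d\le2$, $N:=\min\{N_1,N_2\}\ge2/\theta$ and $k_\theta:=\lfloor\theta N_2\rfloor$. There are $C_\theta<\infty$ and an absolute $c>0$ such that*

$$\sup_{P,Q\in\mathcal P_d}\mathbb E\,\mathrm{Err}_{k_\theta}\le C_\theta(\log N)^{-c}.$$

The proof is in Appendix B. It rests on the fact that, in these dimensions, taking a positive part costs only a logarithmic factor in $\mathcal H$.

### 3.3 The Depletion Cascade

It suffices to prove Theorem 1 in $\mathbb R^4$, with standard basis $e_1,\dots,e_4$.

**Parameters.** Fix integers $\kappa,A,B,\Lambda_*$, each sufficiently large in terms of those before it. Only $\Lambda_*$ depends on $\theta$. Given integers $0=\ell_0<\ell_1<\cdots$, define for $j\ge0$

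$$\Lambda_j:=\min_{b\ge0}\big(2^b\Lambda_*+|j-\ell_b|\big)^2,\qquad \rho_j:=\Lambda_j^{-\kappa},\qquad \lambda_{j+1}:=\rho_j^{10}\lambda_j,\qquad a_{j+1}:=a_j/\Lambda_j,$$

with $\lambda_0:=1/2$ and $a_0:=e^{-\Lambda_*}$. We require

$$\ell_{b+1}>2(\ell_b+A),\qquad e^{-\ell_{b+1}}\le a_{\ell_b}\sqrt{\lambda_{\ell_b}}\,/\Lambda_{\ell_b}. \tag{4}$$

By the first condition, later choices do not alter $\Lambda_j$ for $j\le\ell_b+A$. The $\ell_b$ can therefore be chosen recursively, each as large as desired. Note that

$$\tfrac12\le\frac{\Lambda_{j+1}}{\Lambda_j}\le2,\qquad \sum_j\frac1{\Lambda_j}\le\frac6{\Lambda_*},\qquad \Lambda_{\ell_b}\le4^b\Lambda_*^2,\qquad a_j\le e^{-\sqrt{\Lambda_j}}. \tag{5}$$

**Atoms.** Let $(u_j,v_j)$ be $(e_3,e_4)$ for even $j$ and $(e_4,e_3)$ for odd $j$, so that $u_{j+1}=v_j$. Dropping the index $j$, put

$$\epsilon:=\rho^{17},\quad r:=\rho^6\lambda,\quad h:=\epsilon^{14}r,\quad m:=\rho^3a\lambda,\quad \mu:=m/h,\quad o:=\lambda e_1 .$$

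Level $j$ consists of the following atoms.

- The *sites* $c$ are the $n\asymp\epsilon^{-16}$ points of the grid $o+\epsilon^8r(\mathbb Ze_1+\mathbb Ze_2)$ within distance $r$ of $o$.
- Each site has two *satellites* $c^\pm:=c+\xi^\pm$, where $\xi^\pm:=h(\pm u-\epsilon v)$. They form the sets $Y_j^\pm$.
- The *trigger* is $\zeta_j:=-\lambda u$.
- The three *pairs* are $\{\pm\rho\lambda e_1\}$, $\{\pm\rho^2\lambda e_2\}$ and $\{o_{j+1}\pm\rho^9\lambda u\}$.

The sites and the six pair atoms are called *anchors*.

**Weights.** Let $J(j)$ be the smallest number of the form $\ell_b+A$ that is at least $j$. Put $w_j:=\Lambda_j^Aa_j+a_{J(j)+1}/a_j$. Define measures $p$ and $q$ on level $j$ by

$$p(\text{anchor}):=\frac{w_j}{n+6},\quad p(c^-):=\frac\mu n,\quad p(\zeta_j):=\frac{m}{\Lambda^2\lambda},\quad p(c^+):=0,\quad q(c^+):=\frac{\Lambda^{10}\mu}{n},$$

and $q:=\theta p$ at all other atoms. Both have total mass $O(1/\Lambda_*)$.

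**Two realizations.** In the *compact* realization, atom $x$ is placed at $x$ and $\omega(x):=1$. In the *inverted* realization, it is placed at $x^*:=x/|x|^2$ and $\omega(x):=1/|x|$. In both, it has probability $p(x)/\omega(x)$ under $P$ and $q(x)/\omega(x)$ under $\mathsf M$. The remaining probability is at the origin.

Then $Q:=(\mathsf M-\theta P)/(1-\theta)$ is a probability measure, and $P,Q\in\mathcal P_4$. Since $Q$ vanishes at each $c^-$, the proportion $\theta$ is maximal.

Kelvin's identity gives $K(x^*,y^*)=K(x,y)/(|x||y|)$. In both realizations, the algorithm therefore acts on features isometric to

$$\phi(x):=\omega(x)\Phi(x),\qquad \phi(0):=0,\qquad\text{where }1\le\omega(x)\le1/|x|.$$

**Why the order fails.** Suppose the selection error at level $j+1$ has a positive first moment, or *dipole*, in the direction $v_j$. Both satellites at level $j$ are tilted towards $-v_j$, so the rule selects them to compensate. Their displacements along $\pm u_j$ cancel and the tilt is tiny. A weak dipole is therefore enough to exhaust almost all of $Y_j^-$.

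As time advances, the target asks for more of $Y_j^-$, but none is left, and the selections from $Y_j^+$ cannot be undone. A much larger dipole forms in the direction $u_j=v_{j-1}$ and acts on level $j-1$. This takes time $O(1/\Lambda_j)$, which is summable. The pairs shield each level from the larger levels around it. Overrepresenting the trigger in the reference sample starts the cascade.

**Proposition 3.** *There is $c=c(\theta)>0$ with the following property. Assume (4), with $\ell_1$ sufficiently large, and take either realization. Let $\ell=\ell_b$ with $b\ge1$, let $L\ge1$ be an integer, and let*

$$N_1=\Big\lceil\frac{L}{4P(\zeta_\ell)}\Big\rceil,\qquad N_2\ge\frac{\Lambda_\ell^B}{a_\ell\lambda_\ell}. \tag{6}$$

*Conditionally on exactly $L$ reference observations falling on the atom $\zeta_\ell$, we have $\min_k\mathrm{Err}_k\ge c$ with probability at least $0.9$.*

Appendix A proves Proposition 3.

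*Proof of Theorem 1.* As $\ell\to\infty$, the reference count at $\zeta_\ell$ converges to a Poisson law with mean $L/4$. For $L=1$ and large $\ell$, the failure probability is thus at least $0.9\cdot0.19>1/6$. Also, $N_1\ge L\,\omega(\zeta_\ell)/a_\ell$.

For (a), use the inverted realization with $L=1$, so that $N_1\ge1/(a_\ell\lambda_\ell)$. Choose each $\ell_b$ so large that $\psi(N_1)\ge(4^b\Lambda_*^2)^B$. Then $N_2\ge\psi(N_1)N_1$ implies (6).

For (b), use the compact realization with $L=1$. Here $N_1\ge1/a_\ell\ge\Lambda_\ell^B$ and $\lambda_\ell\ge a_\ell^{10\kappa}$. Hence $N_2\ge N_1^{10\kappa+2}$ implies (6).

For (c), use the inverted realization with $b=1$ and $L=(4\Lambda_*^2)^B$. Then $N_2=N_1$ satisfies (6). Let $\ell_1\to\infty$, and note that $L$ depends only on $\theta$. □

## 4 RELATED WORK

**Greedy MMD selection.** Guarantees for kernel herding and greedy MMD quantization rely on a search set that does not shrink (Chen et al., 2010; Bach et al., 2012; Teymur et al., 2021; Pronzato, 2023). Kim et al. (2016) and Shao et al. (2024) select distinct points, but their target is the pool itself. The closest work is Anonymous (2027), from which we take the problem, the algorithm and identity (2). Their sharpness examples are finite configurations, and do not decide consistency under the mixture model.

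**Greedy vector ordering.** Chelidze et al. (2010) and Lu et al. (2022) give deterministic vector families on which a greedy order has large partial sums. Theorem 1 concerns independent samples and a characteristic kernel. In parts (a) and (b) the distributions are fixed, so the initial error vanishes and must be amplified by an unbounded factor.

**Potential theory.** Constrained Leja points minimize an energy greedily under a capacity constraint (Coroian & Dragnev, 2001; Coroian et al., 2026). The kernels in those works satisfy a maximum principle. We use two classical tools from this subject: Kelvin inversion and the equilibrium measure of a disc (Landkof, 1972). The comparison sequence in Lemma 6 is a version of the catching-up scheme of Moreau (1977).

**Truncation in Sobolev spaces.** The map $f\mapsto f_+$ is bounded on $H^s$ for $0\le s<3/2$ (Bourdaud & Meyer, 1991; Oswald, 1992). By (1), the plane corresponds to the endpoint $s=3/2$. We prove the logarithmic endpoint estimate needed here and combine it with a Gronwall argument in the manner of Yudovich (1963).

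## REFERENCES

Anonymous. Greedy MMD without replacement: Selecting and stopping for mixture separation. Under review at ICLR, 2027.

F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97, 1991.

G. Chelidze, S. Chobanyan, G. Giorgobiani, and V. Kvaratskhelia. Greedy algorithm fails in compact vector summation. *Bull. Georgian Natl. Acad. Sci.*, 4, 2010.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

D. Coroian and P. Dragnev. Constrained Leja points and the numerical solution of the constrained energy problem. *J. Comput. Appl. Math.*, 131, 2001.

D. Coroian, P. Dragnev, A. Legg, and R. Orive. On constrained Riesz minimum energy problems. arXiv:2608.11987, 2026.

B. Kim, R. Khanna, and O. Koyejo. Examples are not enough, learn to criticize! *NeurIPS*, 2016.

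N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations*, 26, 1977.

P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.*, 33, 1992.

L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. *Stat. Comput.*, 33, 2023.

H. Ramaswamy, C. Scott, and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. *ICML*, 2016.

C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.

D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 41, 2013.

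Q. Shao et al. Enhancing semi-supervised learning via representative and diverse sample selection. *NeurIPS*, 2024.

G. Székely and M. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference*, 143, 2013.

O. Teymur, J. Gorham, M. Riabiz, and C. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. *AISTATS*, 2021.

V. I. Yudovich. Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.*, 3, 1963.

## A MISSING PROOFS FOR SECTION 3.3

Fix $\ell=\ell_b$ and put $J:=\ell+A$. Let $Z$ be the set of anchors of levels at most $J$. Atoms of levels above $J$ are called *deep*.

At level $j$, the notation $O^*(y)$ means a quantity bounded by $\Lambda_j^Cy$, with an exponent $C$ independent of $\kappa$, $A$ and $B$. Thus $O^*(\rho_j)\le\Lambda_j^{-20}$ once $\kappa$ is large. We write $\mathrm{poly}(\Lambda_j)$ when the exponent may depend on $\kappa$ and $A$ but not on $B$, and $\mathrm{poly}_\kappa(\Lambda_j)$ when it depends on $\kappa$ alone.

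Constant factors are absorbed by enlarging $\Lambda_*$. By (5), $a_j$ is smaller than any fixed power of $1/\Lambda_j$. Even after multiplication by a fixed power of $\Lambda_j$, the sequences $a_j$ and $\sqrt{\lambda_j}/a_j$ decrease geometrically.

### A.1 Test Functions

Let $g$ be smooth and compactly supported, with $g(0)=0$. Formula (1) and Cauchy–Schwarz give

$$\Big|\int g\,d\alpha\Big|\le C\|\alpha\|\,\|\nabla^2g\|_{L^2}^{1/2}\|\nabla^3g\|_{L^2}^{1/2}.$$

In particular, if $g$ is supported in a ball of radius $O(R)$ and $|\nabla^ig|\le MR^{-i}$ for $i\le3$, then

$$\Big|\int g\,d\alpha\Big|\le CMR^{-1/2}\|\alpha\|. \tag{7}$$

Suppose that $\mathcal B_1,\dots,\mathcal B_n$ are clusters of atoms of diameter $O(R)$, each at distance at least a constant times $R$ from the origin and from all other atoms. A signed sum of disjoint bumps gives

$$\sum_i|\alpha(\mathcal B_i)|\le C\sqrt{n/R}\,\|\alpha\|. \tag{8}$$

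For a function $H(x)=T|x|+G\cdot x$, put $|H|:=|T|+|G|$. If $\beta'$ is supported in $\{|x|\le2R'\}$, then

$$\Big|\int H\,d\beta'\Big|\le C|H|\sqrt{R'}\,\|\beta'\|. \tag{9}$$

For the linear term, use (7) with a cutoff. For $|x|$, write $|x|=K(x,y)-(|y|-|x-y|)$ with $|y|=8R'$, and apply (7) to the second term.

Now let $\beta$ be supported in $\{R/2\le|y|\le2R\}$, and define

$$H_\beta(x):=\int\Big(|x|+\frac{x\cdot y}{|y|}\Big)d\beta(y).$$

On $\{|x|\le R/4\}$, the function $f_\beta-H_\beta$ is smooth, and it vanishes at the origin together with its gradient. By (7),

$$|H_\beta|\le C\|\beta\|R^{-1/2},\qquad |\nabla^i(f_\beta-H_\beta)|\le C\|\beta\|R^{1/2-i}\quad(i=2,3). \tag{10}$$

Hence, for $R'\le R/16$,

$$\Big|\langle\beta,\beta'\rangle-\int H_\beta\,d\beta'\Big|\le C\Big(\frac{R'}R\Big)^{3/2}\|\beta\|\|\beta'\|,\qquad |\langle\beta,\beta'\rangle|\le C\Big(\frac{R'}R\Big)^{1/2}\|\beta\|\|\beta'\|. \tag{11}$$

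### A.2 Shielding

Divide each level $j<\ell$ into four *shells*. The first contains the sites, satellites and trigger, and has radius $\lambda_j$. The others are the three pairs, with radii $\rho_j\lambda_j$, $\rho_j^2\lambda_j$ and $\rho_j^9\lambda_j$. All levels $j\ge\ell$ together form the last shell, which is assigned level $\ell$ and radius $\lambda_\ell$.

Number the shells inwards. Let $R_s$ be the radius of shell $s$, and let $\alpha^{(s)}$ be the restriction of $\alpha$ to it. Put $b_j:=\Lambda_j^{12}a_j$.

**Lemma 4.** *Let $\alpha$ be a finitely supported signed measure on the atoms, with $f_\alpha=0$ on $Z$. Suppose that each shell $s$, of level $j$, carries a signed measure $\sigma^{(s)}$ such that*

$$\langle\alpha,\alpha^{(s)}-\sigma^{(s)}\rangle\le0,\qquad \|\sigma^{(s)}\|\le b_j\sqrt{R_s}.$$

*Put $\mathsf n_s:=\|\alpha^{(s)}\|/\sqrt{R_s}$ and $H_s:=\sum_{s'<s}H_{\alpha^{(s')}}$. Then $\mathsf n_s+|H_s|\le Cb_j$.*

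*Proof.* Put $\mathsf e_s:=\sum_{s'\ne s}\mathsf n_{s'}\min\{R_s/R_{s'},R_{s'}/R_s\}$. By (11), every $\beta$ on shell $s$ satisfies

$$\langle\alpha,\beta\rangle=\langle\alpha^{(s)},\beta\rangle+\int H_s\,d\beta+O\big(\mathsf e_s\sqrt{R_s}\,\|\beta\|\big). \tag{12}$$

Take $\beta=\alpha^{(s)}-\sigma^{(s)}$ and use (9). Together with (10), this gives

$$\mathsf n_s\le C(|H_s|+\mathsf e_s+b_j),\qquad |H_{s+1}|\le|H_s|+C\mathsf n_s. \tag{13}$$

Let $X$ be the maximum of $(\mathsf n_s+|H_s|)/b_j$ over the finitely many shells. Call a quantity *small* at level $j$ if it is $O^*(\rho_j)Xb_j$. This notion is unchanged when $j$ moves by one or two. The quantities $\mathsf e_s$, $\rho_j\mathsf n_s$ and $\rho_j|H_s|$ are small. Write $H_s(x)=T_s|x|+G_s\cdot x$.

Consider a pair $x_\pm=x_0\pm R_se$, where $e$ is a basis vector and $|x_0|\le\rho_jR_s$. Its two masses are $O(\mathsf n_s)$ by (8). For $x,y\in\{\pm R_se\}$ we have $K(x,y)=|x|+x\cdot y/|y|$. Therefore

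$$f_{\alpha^{(s)}}(x_\pm)=H_{\alpha^{(s)}}(\pm R_se)+O(\rho_jR_s\mathsf n_s).$$

Apply (12) to $\beta=\delta_{x_\pm}$ and use $f_\alpha(x_\pm)=0$. It follows that $H_{s+1}(\pm e)$ are small, and so are $T_{s+1}$ and $G_{s+1}\cdot e$. The other components of $G$ change by $O(\rho_j\mathsf n_s)$, which is small.

The first shell of level $j$ changes $G\cdot v_j$ by $\int(y\cdot v_j/|y|)\,d\alpha^{(s)}$. The integrand vanishes at the trigger. By (7) at scale $r_j$, the change is $O(\rho_j^3\mathsf n_s)$, which is also small.

Now let $s$ be the first shell of a level $j\ge1$. The pairs of level $j-1$ have made $T_s$ small, along with the components of $G_s$ in the directions $e_1$, $e_2$ and $u_{j-1}$. The component along $v_{j-1}$ was made small by the third pair of level $j-2$, or was initially zero if $j=1$. It has since changed only by small amounts. So $|H_s|$ is small. For $j=0$, it is zero.

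Applying (13) to the at most four shells of each level gives $X\le C+X/2$. □

### A.3 The Sampling Event

Off the origin, put $\hat p:=\omega\widehat P$ and $\hat q:=\omega\widehat{\mathsf M}$. For a signed measure $\beta$, define at level $j$

$$\sigma_j[\beta]:=\sum_{c,\pm}\beta(c^\pm)(\delta_{c^\pm}-\delta_c)+\beta(\zeta_j)\delta_{\zeta_j},\qquad \mathcal S_j:=\sup_{|\beta|\le\hat p+\hat q}\|\sigma_j[\beta]\|.$$

We need two elementary estimates. Satellite displacements $\xi,\xi'$ are orthogonal to the plane of the sites. For $c\ne c'$, Taylor expansion therefore gives

$$\langle\delta_{c+\xi}-\delta_c,\ \delta_{c'+\xi'}-\delta_{c'}\rangle=\frac{\xi\cdot\xi'}{|c-c'|}+O\Big(\frac{h^4}{|c-c'|^3}\Big). \tag{14}$$

For $c=c'$, the left side is $O(h)$. Summing over the planar grid gives

$$\sum_{c'\ne c}\frac h{|c-c'|}\le\frac{Chn}r\le C\epsilon^{-2},\qquad \sum_{c'\ne c}\frac{h^3}{|c-c'|^3}\le C. \tag{15}$$

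**Lemma 5.** *Under the conditioning in Proposition 3, the following hold with probability at least $0.95$.*

*(E1) The measures $\hat p$ and $\hat q$ have total mass at most $1/20$, and $\hat p(\zeta_\ell)\ge3.9\,p(\zeta_\ell)$.*

*(E2) At level $j$, the following are within a factor $1\pm\Lambda_j^{-4}$ of their values under $p$ or $q$: both $\hat p$ and $\hat q$ at each anchor, for $j\le J$; and $\hat p(Y_j^-)$ as well as $\hat q$ at each atom, for $j\le\ell$.*

*(E3) $\mathcal S_j\le\Lambda_j^{11}a_j\sqrt{\lambda_j}$ for $j<\ell$, and*

$$\sum_{j=\ell}^J\mathcal S_j+\sum_{x\text{ deep}}(\hat p+\hat q)(x)\|\Phi(x)\|\le\Lambda_\ell^{11}a_\ell\sqrt{\lambda_\ell}.$$

*Proof.* The conditioning gives $3.9\le\hat p(\zeta_\ell)/p(\zeta_\ell)\le4$. The other reference observations remain i.i.d., and the mean of $\hat p$ elsewhere changes by a factor $1+O(a_\ell)$. By Markov's inequality, (E1) fails with probability $O(1/\Lambda_*)$.

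Write $\omega_j:=\omega(\zeta_j)$. By (6), for $j\le\ell$,

$$\min\{N_1,N_2\}\ge\frac{\omega_\ell}{a_\ell}\ge\frac{\omega_j}{a_j},\qquad N_2\ge\frac{\Lambda_j^B}{a_j\lambda_j}.$$

For $j\le\ell$, the expected counts are thus at least $\Lambda_j^A/\mathrm{poly}_\kappa(\Lambda_j)$ at each anchor, and at least $\Lambda_j^B/\mathrm{poly}_\kappa(\Lambda_j)$ at each atom in the pool. For $\ell<j\le J$ we have $w_j\ge1/\mathrm{poly}(\Lambda_\ell)$, so the expected anchor counts are at least $1/(a_\ell\,\mathrm{poly}(\Lambda_\ell))$. All these bounds exceed $n_j\Lambda_j^{10}$. The relative variance of $\hat p(Y_j^-)$ is at most $Ca_j/\mu_j\le\Lambda_j^{-10}$. By Chebyshev's inequality, (E2) fails with probability at most $C\sum_j\Lambda_j^{-2}$.

For (E3), put $\varsigma_c:=(\hat p+\hat q)(\{c^+,c^-\})$. By (14), the satellite part of $\sigma_j[\beta]$ has squared norm at most

$$Ch\sum_c\varsigma_c^2+Ch^2\sum_{c\ne c'}\frac{\varsigma_c\varsigma_{c'}}{|c-c'|}.$$

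Multinomial counts are negatively correlated, $m^2/r=a^2\lambda$, and $m\le a\lambda$. By (15), this expression has mean at most

$$C\Lambda_j^{20}\big(a_j^2\lambda_j+a_j\lambda_j\omega_ja_\ell/\omega_\ell\big).$$

The trigger adds at most $Ca_j\sqrt{\lambda_j}$ to $\mathbb E\mathcal S_j$. Hence $\mathbb E\mathcal S_j\le C\Lambda_j^{10}a_j\sqrt{\lambda_j}$ for $j\le\ell$, and $\mathbb E\mathcal S_j\le C\Lambda_j^{10}\sqrt{a_ja_\ell\lambda_\ell}$ for $j>\ell$. By (4), the deep sum has mean at most

$$C\sum_{j>J}w_j\sqrt{\lambda_j}\le C\Lambda_J^Aa_J\sqrt{\lambda_J}+Ce^{-\ell_{b+1}}\le a_\ell\sqrt{\lambda_\ell}.$$

So (E3) fails with probability at most $C\sum_j\Lambda_j^{-1}$. The lemma follows from (5). □

From now on we work on this event.

### A.4 The Greedy Path Stays Near Equilibrium

Let $\nu_k(x)$ be $\omega(x)/N_2$ times the number of selections of $x$ in the first $k$ steps. Put $\alpha_k:=\nu_k-t\hat p$, so that $|\alpha_k|\le\hat p+\hat q$.

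**Lemma 6.** *For all but at most $\theta N_2/100$ of the steps $k\le0.9\,\theta N_2$, there is a signed measure $\alpha$ such that:*

*(i) $\alpha=\alpha_k$ off $Z$, and $f_\alpha=0$ on $Z$;*

*(ii) $f_\alpha\ge-\epsilon_j^2h_ja_j$ at every available satellite of level $j\le\ell$;*

*(iii) $\alpha$ satisfies the conclusion of Lemma 4.*

We call these steps, and their times, *good*.

*Proof.* Put $\tau:=\Lambda_\ell^{-B}a_\ell\lambda_\ell$, so that $\tau\ge1/N_2$. Put $g:=f_{\hat p}$ and $W_k:=N_2f_{\alpha_k}$. The next selection $z$ minimizes, over the available locations,

$$\mathsf s_k(x):=\|W_k-g+\phi(x)\|^2-\|W_k-g\|^2.$$

*Step 1: a comparison sequence.* Let $\mathcal K_k$ be the cone of functions in $\mathcal H$ that vanish on $Z$ and are nonnegative at all locations available after $k$ steps. These cones increase with $k$. Set $\overline W_0:=0$, and let $\overline W_{k+1}$ be the projection of $\overline W_k-g$ onto $\mathcal K_k$.

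There are finitely many constraints, so

$$\overline W_{k+1}-\overline W_k=f_\beta,\qquad \beta:=\pi-\hat p,$$

for a measure $\pi$ of Lagrange multipliers. Off $Z$, it is nonnegative and carried by available atoms. Moreover, $\overline W_{k+1}$ vanishes on its support.

We apply Lemma 4 to $\beta$. Take $\sigma^{(s)}=0$ on pairs, and $\sigma^{(s)}=-\sigma_j[\hat p]$ on the first shell of level $j<\ell$. On the last shell, take $-\sum_{j=\ell}^J\sigma_j[\hat p]-\hat p|_{\rm deep}$. The norm conditions follow from (E3). Off $Z$, the measure $\beta^{(s)}-\sigma^{(s)}$ equals $\pi^{(s)}$. Since $f_\beta=0$ on $Z$,

$$\langle\beta,\beta^{(s)}-\sigma^{(s)}\rangle=-\sum_{y\notin Z}\pi^{(s)}(y)\,\overline W_k(y)\le0.$$

Lemma 4 and (8) now give $|\beta(x)|\le a_j\,\mathrm{poly}_\kappa(\Lambda_j)$ at levels $j\le\ell$. At levels $\ell<j\le J$, they give $|\beta(x)|\le a_\ell\,\mathrm{poly}(\Lambda_\ell)$. In both cases,

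$$|\beta(x)|\le\frac{w_j}{100(n_j+6)}. \tag{16}$$

Let $\pi'$ be the restriction of $\pi$ to levels at most $J$. By (16), (E1) and (E2), it is nonnegative, has mass at most $1/2$, and is at least $p/2$ on $Z$.

Subdivide the last shell into the four shells of each level from $\ell$ to $J$, and the deep part. By (11), these pieces are almost orthogonal. So the deep part of $\beta$ has norm at most $Cb_\ell\sqrt{\lambda_\ell}$. With (E3), this gives $\|\pi-\pi'\|\le Cb_\ell\sqrt{\lambda_\ell}\le\sqrt\tau$.

*Step 2: comparison with the greedy path.* Let $\mathsf x$ be a random location with law $\pi'/\omega$, the remaining probability being at the origin. Then $\mathbb E\phi(\mathsf x)=f_{\pi'}$ and $\mathbb E\|\phi(\mathsf x)\|^2\le1$. Put

$$D_k:=W_k-\overline W_k,\qquad \Delta_k:=\mathbb E\,\mathsf s_k(\mathsf x)-\mathsf s_k(z).$$

Since $D_k-f_\pi=W_k-g-\overline W_{k+1}$, we have, as a function of $x$,

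$$\|D_k-f_\pi+\phi(x)\|^2=\text{const}+\mathsf s_k(x)-2\langle\overline W_{k+1},\phi(x)\rangle .$$

The last inner product is nonnegative at $z$ and zero at $\mathsf x$. At $x=z$, the left side is $\|D_{k+1}\|^2$. Therefore

$$\|D_{k+1}\|^2+\Delta_k\le\mathbb E\|D_k-f_\pi+\phi(\mathsf x)\|^2\le(\|D_k\|+\sqrt\tau)^2+1. \tag{17}$$

By (E1), the origin is available until time $0.9\theta$. While all of $Z$ is also available, $\Delta_k\ge0$, and induction gives $\|D_k\|\le\sqrt k+k\sqrt\tau\le2N_2\sqrt\tau$.

We check that $Z$ stays available. For $j\le J$ we have $w_j\ge a_{J+1}/a_j$. Writing $j(x)$ for the level of $x$, we get

$$\sum_{x\in Z}\frac1{p(x)\sqrt{h_{j(x)}}}\le\sum_{j\le J}\frac{\mathrm{poly}_\kappa(\Lambda_j)\,a_j}{a_{J+1}\sqrt{\lambda_j}}\le\frac{\mathrm{poly}(\Lambda_\ell)}{\sqrt{\lambda_\ell}}. \tag{18}$$

The measure $\alpha_k$ is within $2\sqrt\tau$ in norm of $N_2^{-1}$ times the sum of the first $k$ increments $\beta$. By (8), (16) and (18), $|\alpha_k(x)|\le\theta p(x)/50$ for $x\in Z$. Hence $\nu_k(x)<\hat q(x)$ for $t\le0.9\theta$, which closes the induction.

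Summing (17) gives $\sum_k\Delta_k\le6N_2^2\tau$. Thus $\Delta_k\le600N_2\tau/\theta$ except on at most $\theta N_2/100$ steps.

*Step 3: the remaining steps.* We have $\mathsf s_k(0)=0$ and, for $x\ne0$,

$$\mathsf s_k(x)=2\omega(x)\big(W_k(x)-g(x)+\omega(x)|x|\big)=2\omega(x)\big(W_k(x)+O(1)\big).$$

Since $\Pr\{\mathsf x=0\}\ge1/2$, we get $-2\Delta_k\le\mathsf s_k(z)\le0$. Since $\pi'\ge p/2$ on $Z$, we get $\mathsf s_k(x)\le2\omega(x)\Delta_k/p(x)$ there. Consequently, $f_{\alpha_k}\ge-C_\theta\tau$ at every available atom, and $|f_{\alpha_k}(x)|\le C_\theta\tau/p(x)$ on $Z$.

Let $\eta$ be the orthogonal projection of $\alpha_k$ onto the signed measures on $Z$, and put $\alpha:=\alpha_k-\eta$. Then (i) holds. From $\|\eta\|^2=\sum_{x\in Z}\eta(x)f_{\alpha_k}(x)$, (8) and (18),

$$\|\eta\|\le\frac{\tau\,\mathrm{poly}(\Lambda_\ell)}{\sqrt{\lambda_\ell}}\le\Lambda_j^{-B/2}a_j\sqrt{\lambda_j}\qquad(j\le\ell).$$

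As $|f_\eta(y)|\le\|\eta\|\sqrt{2|y|}$, property (ii) follows for large $B$.

For (iii), use the measures $\sigma^{(s)}$ of Step 1 with $\alpha_k$ in place of $-\hat p$. Then $\alpha^{(s)}-\sigma^{(s)}$ is carried by $Z$, so Lemma 4 applies. □

### A.5 One Level of the Cascade

Fix a good time $t$, its measure $\alpha$, and a level $1\le j\le\ell$. We drop the index $j$. Put

$$\bar a:=\rho^{-3}a=h\mu/r,\qquad \alpha_c^\pm:=\alpha(c^\pm),\qquad \gamma_c:=\alpha(\{c,c^+,c^-\}).$$

Let $\alpha_{\ge j}$ be the restriction of $\alpha$ to levels at least $j$. By Lemma 6(iii),

$$\|\alpha_{\ge j}\|=O^*(a\sqrt\lambda)=O^*(\bar a\sqrt r).$$

Apply (8) at the grid spacing $\epsilon^8r$. Using also (E2) and $\mu/n\asymp\epsilon^2\bar a$, we obtain

$$\frac1n\sum_c|\gamma_c|=O^*(\epsilon^4\bar a),\qquad \frac1n\sum_{c,\pm}|\alpha_c^\pm|=O^*(\epsilon^2\bar a). \tag{19}$$

Let $\mathcal G$ be the set of sites and satellites of level $j$. Define the external field

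$$F(x):=f_\alpha(x)+\int_{\mathcal G}|x-y|\,d\alpha(y).$$

It is smooth on $\{|x-o|\le\lambda/4\}$, where

$$|\nabla^iF|=O^*(a\lambda^{1-i})\qquad(i=1,2). \tag{20}$$

For the levels below $j$, this follows from (10) and the bound on $H_s$ in Lemma 4. The set $\mathcal G$ contributes $\alpha(\mathcal G)|x|$ plus a constant, and $\alpha(\mathcal G)=O^*(a)$ by (8). For the other atoms, apply (7) at scale $\lambda$ to $\alpha_{\ge j}$ and a cutoff of $y\mapsto\nabla_x^iK(x,y)$.

Write the measure on $\{c,c^+,c^-\}$ as $\gamma_c\delta_c+\sum_\pm\alpha_c^\pm(\delta_{c^\pm}-\delta_c)$. Since $f_\alpha(c)=0$, formula (14) gives

$$f_\alpha(c^\pm)=\xi^\pm\cdot\nabla F(c)+\sum_{c'\ne c}\frac{\xi^\pm\cdot(\alpha_{c'}^+\xi^++\alpha_{c'}^-\xi^-)}{|c-c'|}+h\mathcal R_c^\pm, \tag{21}$$

where

$$|\mathcal R_c^\pm|\le C\Big(h\sup|\nabla^2F|+|\gamma_c|+|\alpha_c^+|+|\alpha_c^-|+\sum_{c'\ne c}\Big[\frac{h|\gamma_{c'}|}{|c-c'|}+\frac{h^3(|\alpha_{c'}^+|+|\alpha_{c'}^-|)}{|c-c'|^3}\Big]\Big).$$

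By (15), (19) and (20),

$$\frac1n\sum_c|\mathcal R_c^\pm|=O^*(\epsilon^2\bar a),\qquad \frac1n\sum_c\sum_{c'\ne c}\frac{h(|\alpha_{c'}^+|+|\alpha_{c'}^-|)}{|c-c'|}=O^*(\bar a). \tag{22}$$

The next lemma shows that an excess of selections from $Y^-$ is always matched by selections from $Y^+$.

**Lemma 7 (Balance).** *At a good time, $\alpha(Y^+)-\alpha(Y^-)\ge-\Lambda^{-3}\mu$.*

*Proof.* Since $\alpha(Y^-)\le2\mu$, we may assume $\alpha(Y^+)\le2\mu$. Then $\sum_{c,\pm}|\alpha_c^\pm|\le C\mu$, and at most $4\Lambda^{-10}n$ atoms of $Y^+$ are exhausted. Put

$$V_c:=h\sum_{c'\ne c}\frac{\alpha_{c'}^+-\alpha_{c'}^-}{|c-c'|}.$$

Because $\alpha_{c'}^+\ge0$ and $\alpha_{c'}^-\le2\mu/n$, we always have $V_c\ge-C\bar a$.

Where $c^+$ is available, use Lemma 6(ii) and (21), with $\xi^+\cdot\xi^\pm=h^2(\pm1+\epsilon^2)$. By (20) and (22), the negative parts of these $V_c$ sum to $O^*(n\rho^3\bar a)$. Therefore

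$$\frac1n\sum_c(V_c)_-\le C\Lambda^{-10}\bar a. \tag{23}$$

On the unit disc, the density $\pi^{-2}(1-|y|^2)^{-1/2}$ has potential identically one for the kernel $1/|x-y|$ (Landkof, 1972). Truncate this density at height $\Lambda^5$. The part removed lies in an annulus of width $O(\Lambda^{-10})$ and has potential $O(\Lambda^{-5}\log\Lambda)$.

Let $\varpi_c$ be the truncated mass of the Voronoi cell of $(c-o)/r$. These cells have diameter $O(\epsilon^8)$, so discretizing changes the potential by $O(\Lambda^5\epsilon^8\log(1/\epsilon))$. Thus

$$0\le\varpi_c\le\frac{C\Lambda^5}n,\qquad \sum_{c\ne c'}\frac{r\varpi_c}{|c-c'|}=1+O(\Lambda^{-4})\quad\text{for every }c'.$$

It follows that

$$\sum_c\varpi_cV_c=\frac hr\big(\alpha(Y^+)-\alpha(Y^-)+O(\Lambda^{-4}\mu)\big).$$

By (23), the left side is at least $-C\Lambda^{-5}h\mu/r$. □

At any step $k$, define the dipole of level $j$ by

$$E_j:=h_j\big(\alpha_k(Y_j^+)-\alpha_k(Y_j^-)\big)-\lambda_j\alpha_k(\zeta_j).$$

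This is the integral of $y\cdot u_j$ over the sites, satellites and trigger of that level. We say that level $j$ is *active* if $E_j\ge\Lambda_j^{-3}m_j$.

**Lemma 8 (Transmission).** *Let $1\le j<\ell$. If level $j+1$ is active at a good time $t=k/N_2$, then*

$$\nu_k(Y_j^+)\ge(\theta-t-2\Lambda_j^{-3})\mu_j. \tag{24}$$

*Moreover, level $j$ is active at every time $t'\ge t+2/\Lambda_j$.*

*Proof. Step 1: the field at level $j$.* The third pair of level $j-1$ is $x_\pm=o\pm Rv$, with $R=\lambda/\rho_{j-1}$. Since $|x_+|=|x_-|$ and $f_\alpha(x_\pm)=0$,

$$0=\frac{f_\alpha(x_+)-f_\alpha(x_-)}{2R}=\int\frac{2\,y\cdot v}{|x_+-y|+|x_--y|}\,d\alpha(y).$$

The set $\mathcal G$ contributes $O^*(\epsilon h\mu/R)=O^*(\rho^{17}a)$ to this integral. Subtract the identity from the formula for $\partial_vF(c)$ at a site $c$. This gives

$$\partial_vF(c)=\int_{y\notin\mathcal G}\chi\,d\alpha+O^*(\rho^{17}a),\qquad \chi(y):=(y\cdot v)\Big(\frac1{|c-y|}-\frac2{|x_+-y|+|x_--y|}\Big).$$

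We divide the integral into four parts.

- *Shells outside $\{x_\pm\}$.* Shell $s$ contributes the $v$-derivative of $f_{\alpha^{(s)}}$ at $c$, minus its difference quotient across $x_\pm$. This operation annihilates $H_{\alpha^{(s)}}$. By (10), the contribution is at most $C\mathsf n_s(r/R_s+R^2/R_s^2)$. The nearest such shell has $R_s=\rho_{j-1}^{-8}\lambda$, and the bounds decrease geometrically outwards. The total is $O^*(\rho^{14}a)$.
- *The pair $\{x_\pm\}$.* Here $\chi=O(r^2/R^2)$ and the masses are $O^*(a)$. The contribution is $O^*(\rho^{14}a)$.
- *The trigger and pairs of level $j$.* Here $y\cdot v=0$.
- *Levels above $j$.* These lie in $\{|y|\le2\lambda_{j+1}\}$. The linear part of $\chi$ at the origin is $\chi_0\,y\cdot v$, where $1/(2\lambda)\le\chi_0\le2/\lambda$. By (7), the remainder contributes $O^*(\rho^{20}a)$. Since $v=u_{j+1}$, the integral $\int y\cdot v\,d\alpha_{\ge j+1}$ equals $E_{j+1}$ plus the part from $\{|y|\le2\rho_{j+1}^9\lambda_{j+1}\}$. By (7), that part is $O^*(\rho^{9/2}a\lambda_{j+1})$, which contributes $O^*(\rho^{14}a)$.

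Activity gives $E_{j+1}/\lambda\ge4\Lambda^{-5}\rho^{13}a$. Hence, at every site,

$$\partial_vF(c)\ge\Lambda^{-5}\rho^{13}a=\Lambda^{-5}\rho^{16}\bar a. \tag{25}$$

*Step 2: exhaustion.* Suppose both satellites of $c$ are available. Add the two equations (21), using $\xi^++\xi^-=-2\epsilon hv$ and Lemma 6(ii). This gives

$$2\epsilon\,\partial_vF(c)\le2\epsilon^2\sum_{c'\ne c}\frac{h(|\alpha_{c'}^+|+|\alpha_{c'}^-|)}{|c-c'|}+|\mathcal R_c^+|+|\mathcal R_c^-|+2\epsilon^2a.$$

By (22), the right side has average $O^*(\epsilon^2\bar a)$ over all sites. By (25), the fraction of sites with both satellites available is therefore $O^*(\epsilon\rho^{-16})=O^*(\rho)$.

If $\alpha(Y^+)>2\mu$, then (24) holds. Otherwise, at most $4\Lambda^{-10}n$ atoms of $Y^+$ are exhausted, so all but $5\Lambda^{-10}n$ atoms of $Y^-$ are exhausted. By (E2), $\alpha(Y^-)\ge(\theta-t-\Lambda^{-3})\mu$. Lemma 7 now gives (24).

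*Step 3: later times.* Let $t'=k'/N_2\ge t+2/\Lambda$. The target has no mass on $Y^+$, so $\alpha_{k'}(Y^+)\ge\nu_k(Y^+)$. On the other hand,

$$\alpha_{k'}(Y^-)\le\hat q(Y^-)-t'\hat p(Y^-)\le(\theta-t'+\Lambda^{-3})\mu.$$

Also $\lambda\alpha_{k'}(\zeta_j)\le2\Lambda^{-2}m$. Therefore $E_j\ge(2\Lambda^{-1}-3\Lambda^{-3}-2\Lambda^{-2})m\ge\Lambda^{-3}m$. □

### A.6 Proof of Proposition 3

At every time $t\ge\theta/2$, (E1) and (E2) give

$$\alpha_k(\zeta_\ell)\le(1.1\,\theta-3.9\,t)\,p(\zeta_\ell)\le-\frac\theta2\,p(\zeta_\ell).$$

If $t$ is also good, Lemma 7 gives $E_\ell\ge(\theta\Lambda_\ell^{-2}/2-\Lambda_\ell^{-3})m_\ell$. So level $\ell$ is active.

Let $t_\ell$ be the first good time that is at least $\theta/2$. For $j=\ell-1,\dots,2$, let $t_j$ be the first good time that is at least $t_{j+1}+2/\Lambda_j$. By Lemma 6 and $1/N_2\le1/\Lambda_j$, these times exist and

$$t_2\le\frac\theta2+\frac\theta{100}+\sum_j\frac3{\Lambda_j}\le0.6\,\theta.$$

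By Lemma 8 and induction, level $j$ is active at time $t_j$. One more application gives $\nu_k(Y_1^+)\ge\theta\mu_1/3$ for all $k\ge0.6\,\theta N_2$.

Return to the chosen realization. The atoms of $Y_1^+$ are isolated, have zero $P$-mass and have positive $Q$-mass. Their positions and weights depend only on $\theta$. Testing against a bump function, as in (8), yields $c_1=c_1(\theta)>0$ such that

$$\|P-Q\|\ge c_1,\qquad \|\widehat P_{S_k}-P\|\ge c_1\quad\text{for }k\ge0.6\,\theta N_2.$$

For smaller $k$, identity (2) gives $\mathrm{Err}_k\ge0.4\,\theta c_1-\|\widehat{\mathsf M}-\mathsf M\|$. Since $\mathbb E\|\widehat{\mathsf M}-\mathsf M\|^2\le2/N_2$, the last norm is at most $0.2\,\theta c_1$ with probability at least $0.95$ when $\ell_1$ is large. Together with Lemma 5, this proves the proposition with $c=0.2\,\theta c_1$. □

## B MISSING PROOFS FOR SECTION 3.2

The line embeds in the plane, so we take $d=2$.

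**Lemma 9.** *Let $\alpha,\beta$ be signed measures on $\mathbb R^2$ with zero total mass and finite first moments. For $m\in\mathbb R$ and $0<\delta\le1/3$,*

$$\Big|\int(m-f_\alpha)_+\,d\beta\Big|\le C\|\alpha\|\Big(\|\beta\|\log\frac1\delta+\delta\int(1+|x|)\,d|\beta|\Big).$$

*Proof.* Normalize $\|\alpha\|=1$. Put $f:=f_\alpha$, $R:=\delta^{-2}$ and $\tau:=\delta^2$. Recall that $|f(x)-f(y)|\le\sqrt{2|x-y|}$ and $f(0)=0$.

If $|m|>\sqrt{2R}$, then $(m-f)_+$ differs from either $0$ or $m-f$ by at most $|f|\mathbf 1_{|x|>R}\le C\delta|x|$, and the claim follows. Assume therefore that $|m|\le\sqrt{2R}$.

Write $[g]^2:=\int|\xi|^3|\widehat g|^2$. Let $0\le\chi\le1$ be a smooth cutoff that equals one on the unit ball and vanishes outside twice that ball. Put $F:=\chi(\cdot/R)(m-f)$. By (1), $\nabla f$ has bounded $\dot H^{1/2}$ seminorm, so rescaling to $R=1$ gives $[F]\le C$. Let $g$ be a mollification of $F_+$ at scale $\tau$. Then

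$$|g-(m-f)_+|\le C\delta(1+|x|),\qquad \Big|\int g\,d\beta\Big|\le C[g]\,\|\beta\|.$$

It remains to show that $[g]\le C\log(1/\delta)$.

We have $\min\{|\xi_i|,1/\tau\}\le C\int_{|s|>\tau}|e^{\mathrm is\xi_i}-1|^2s^{-2}\,ds$. By Plancherel, $[g]^2$ is thus at most a constant times the integral, over all horizontal and vertical lines, of

$$\iint_{|x-y|>\tau}\frac{|(F_+)'(x)-(F_+)'(y)|^2}{|x-y|^2}\,dx\,dy. \tag{26}$$

On such a line, put $\varphi:=F'$ and $\mathcal N(I):=\iint_{I\times I}|\varphi(x)-\varphi(y)|^2|x-y|^{-2}$. The integral of $\mathcal N(\mathbb R)$ over the lines is at most $C[F]^2$. Separate the pairs $(x,y)$ according to whether they lie in the same component $I$ of $\{F>0\}$. This bounds (26) by

$$\mathcal N(\mathbb R)+C\sum_I\int_I\frac{\varphi(x)^2}{\max\{\tau,\operatorname{dist}(x,\partial I)\}}\,dx.$$

Each component satisfies $|I|\le4R$ and $\int_I\varphi=0$. Fix an endpoint of $I$. Let $I_i\subseteq I$ be the interval of length $2^{-i}|I|$ adjacent to it, and let $\varphi_i$ be the mean of $\varphi$ on $I_i$. Put

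$$\vartheta_i^2:=|I_i|^{-2}\iint_{I_i\times I_i}|\varphi(x)-\varphi(y)|^2.$$

Then $\sum_i\vartheta_i^2\le C\mathcal N(I)$, $\varphi_0=0$ and $|\varphi_{i+1}-\varphi_i|\le C\vartheta_i$. Hence $\varphi_i^2\le Ci\,\mathcal N(I)$. With $n:=\lceil\log_2(4R/\tau)\rceil$, this endpoint contributes at most

$$C\sum_{i\le n}\frac1{|I_i|}\int_{I_i}\varphi^2\le C\sum_{i\le n}(\vartheta_i^2+\varphi_i^2)\le Cn^2\mathcal N(I).$$

Summing over endpoints, components and lines gives $[g]\le Cn$. □

*Proof of Theorem 2.* Suppose first that $\widehat P$ and $\widehat{\mathsf M}$ also have first moment at most one. Put

$$\nu_k:=t\widehat P_{S_k},\qquad \alpha_k:=\nu_k-t\widehat P,\qquad \mathsf e:=\|\widehat P-P\|+\|\widehat{\mathsf M}-\mathsf M\|,$$

with $\nu_0:=0$. Fix $k<\theta N_2$ and write $f:=f_{\alpha_k}$. Let $m$ be the minimum of $f(x)+\|\delta_x-\widehat P\|^2/(2N_2)$ over available $x$, and put $G:=(m-f)_+$. The greedy rule gives

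$$\|\alpha_{k+1}\|^2-\|\alpha_k\|^2=\frac2{N_2}\Big(m-\int f\,d\widehat P\Big)\le\frac2{N_2}\Big(\int G\,dP+\mathsf e\|\alpha_k\|\Big). \tag{27}$$

At available points, $G(x)\le C(1+|x|)/N_2$. The measure

$$\beta:=(\mathsf M-tP)-(\widehat{\mathsf M}-\nu_k)$$

has zero mass and norm at most $\|\alpha_k\|+\mathsf e$. Since $\mathsf M-tP\ge(\theta-t)P$,

$$(\theta-t)\int G\,dP\le\frac C{N_2}+\int G\,d\beta. \tag{28}$$

Put $y_k:=\|\alpha_k\|^2+\mathsf e^2+1/N_2$. It is at most an absolute constant $C_0$, so $\Theta_k:=\log(3C_0/y_k)\ge1$. Apply Lemma 9 with $\delta=e^{-\Theta_k}$. Then (27) and (28) give, for an absolute $C_1\ge1$,

$$y_{k+1}\le y_k\Big(1+\frac{C_1\Theta_k}{\theta N_2-k}\Big),\qquad\text{hence}\qquad \Theta_{k+1}\ge\Theta_k\Big(1-\frac{C_1}{\theta N_2-k}\Big).$$

Let $\eta:=\Theta_0^{-1/(4C_1)}$. We may assume that $\Theta_0$ is large in terms of $\theta$, since otherwise (29) below is trivial. As $\Theta_0\le\log(3C_0N_2)$, we then have $\eta<\theta$ and $\eta N_2\ge2C_1$. Multiplying the inequalities gives

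$$\Theta_k\ge\eta^{2C_1}\Theta_0=\Theta_0^{1/2}\qquad\text{for }k\le(\theta-\eta)N_2.$$

By Cauchy–Schwarz and the moment bounds, the remaining steps up to $k_\theta$ change $\alpha_k$ by at most $C\sqrt\eta$ in norm. With (2), this gives

$$\mathrm{Err}_{k_\theta}\le C_\theta\,\Theta_0^{-c},\qquad c:=\frac1{8C_1}. \tag{29}$$

In general, let $\mathsf r$ be the maximum of $1$ and the two empirical first moments. Dividing all points by $\mathsf r$ preserves the greedy order and divides all norms by $\sqrt{\mathsf r}$. So (29) holds with an extra factor $\sqrt{\mathsf r}$, and with $\Theta_0$ computed after rescaling.

Finally, $\mathbb E\,\mathsf r\le3$ and $\mathbb E\,\mathsf e^2\le C/N$. Thus $\Theta_0\ge\frac12\log N$ except with probability $CN^{-1/2}$. Cauchy–Schwarz completes the proof. □

## C LIMITATIONS

**Dimension three.** Neither theorem covers $d=3$. The construction needs a plane of sites and two further directions, while the truncation estimate is already at its endpoint when $d=2$.

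**Sample sizes.** For a fixed pair $(P,Q)$, failure is proved along a subsequence with $N_2/N_1\to\infty$. When $N_1=N_2$, Theorem 1(c) excludes a distribution-free guarantee but does not decide consistency for each fixed pair. Parts (a) and (c) use unbounded supports, and the compact example requires a polynomially larger pool.

**Constants and scope.** The constant in Theorem 1 is very small, and the distributions are countably supported and designed for failure. The result limits what can be guaranteed for the greedy rule, and makes no prediction about typical data. The logarithmic rate in Theorem 2 is not claimed to be sharp.
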